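# NORMAL APPROXIMATION OF SUMS IN INCREASING DIMENSION: THE EXACT RATE UNDER BOUNDED MOMENTS OF PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## Introduction

In Kolmogorov's increasing dimension asymptotics, the dimension $n$ of the observations is proportional to the sample size $N$. Serdobolskii [1] showed that in this regime a number of quality functions can be evaluated as if the population were normal. He called such functions *normalizable*. His results concern rotation invariant functionals built from resolvents. They require a bound on the fourth moments of projections and a small variance of quadratic forms. For the sample mean itself, he treats smooth functions of its squared length.

We ask whether the sample mean is normalizable *as a whole vector*. Can it be coupled with a normal vector so that their distance is small compared with the sampling error? The known estimates for general populations give such a coupling when $N/n\to\infty$. A lattice example shows that this condition cannot be dropped if only the covariance matrix and the length of an observation are controlled.

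We show that bounded moments of projections remove this obstacle. Let the observations be independent, identically distributed and centered. Suppose their one-dimensional projections have absolute moments of some order $q>2$ bounded by 1. Then the least mean square error of normal approximation of their sum, in the worst case over such populations, is of the exact order

$$
nN\,\min\Big\{1,\Big(\frac{n}{N\log en}\Big)^{1-2/q}\Big\}\tag{0.1}
$$

for all $n$ and $N$. The same accuracy is attained for all $N$ partial sums simultaneously. Nothing else is assumed about the dependence of the components or about the covariance matrix. Thus the error is $o(nN)$ uniformly in this class exactly when $N\log(en)/n\to\infty$. This range contains Kolmogorov's regime, and also some regimes with $N/n\to0$.

Section 1 reviews earlier work and states the main theorems. Section 2 develops two estimates for smoothed sums. Section 3 constructs the coupling, and Section 4 proves that its order cannot be improved. Section 5 gives a necessary and sufficient condition for the normalizability of the mean when $n$ is proportional to $N$, assuming bounded covariance matrices and uniform integrability of $|x|^2/n$. Section 6 applies the main theorem to the estimation of the expectation vector, one of the problems named in the introduction of [1].

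We use the following notation. An observation $x\in\mathbb R^n$ has $\mathbf Ex=0$ and covariance matrix $\Sigma$. The vectors $x',x_1,x_2,\dots$ are its independent copies, and $g_1,g_2,\dots$ are independent $\mathbf N(0,\Sigma)$ vectors. Put

$$
S_k=\sum_{m\le k}x_m,\qquad T_k=\sum_{m\le k}g_m,\qquad \Delta_N=\max_{k\le N}|S_k-T_k|,\qquad \bar x=S_N/N,
$$

$$
M_q=\sup_{|e|=1}\mathbf E|e^Tx|^q,\qquad \lambda=\log en .
$$

Note that $\mathbf E|x|^q\le n^{q/2}M_q$. We write $\|X\|_r=(\mathbf E|X|^r)^{1/r}$. The Wasserstein distance $W_r(X,Y)$ is the minimum of $\|X-Y\|_r$ over couplings of the two laws. Matrix norms are spectral, $\mathbf I$ is the identity matrix, and $\operatorname{ind}$ is the indicator function. In Sections 1–4, the letter $c$ denotes positive constants depending only on the moment orders $q$ and $r$. Probability spaces are enlarged when necessary.

## 1. Normal approximation of sums of many-dimensional observations

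The basic estimate with explicit dependence on the dimension is due to Zhai [2]: if $|x|\le R$, then

$$
W_2(S_N,T_N)\le5\sqrt n\,R\,(1+\log N).
$$

Eldan, Mikulincer and Zhai [3] reduced the logarithmic factor. For $\Sigma=\mathbf I$, Bonis [4] removed it and required only fourth moments; for bounded $M_4$ his estimate is $W_2^2=O(n^2)$. Further fourth-moment estimates, including dimension-free ones, were recently obtained by Fang, Su, Wang and Wang [5]. Much smaller errors are known under a Poincaré inequality [6], which excludes discrete populations.

For $\Sigma=\mathbf I$, the trivial estimate is $W_2^2\le2nN$. So an estimate $O(n^2)$ gives no convergence in Kolmogorov's regime.

**Example 1** (cf. [2]). Let $x$ be uniform on the $2n$ vectors $\pm\sqrt n\,e_i$, and let $N=n$. Then $S_N/\sqrt n\in\mathbb Z^n$, while $T_N/\sqrt n$ is standard normal. Hence $W_2^2(S_N,T_N)\ge cnN$. Here $\Sigma=\mathbf I$ and $|x|^2=n$, as for a vector of independent signs. No estimate in terms of $\Sigma$ and the law of $|x|$ can distinguish these two populations.

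For all partial sums, the rate $N^{1/q}$ goes back to Komlós, Major and Tusnády [7] and Sakhanenko [8] for $n=1$, and to Einmahl [9] for fixed $n$. The inequality of Götze and Zaitsev [10] contains a high power of $n$ and the condition number of $\Sigma$. The high-dimensional coupling of Mies and Steland [11] needs $n/N\to0$.

**Theorem 1.1.** *For each $q>2$ there are constants $c_q,C_q>0$ such that the following holds for all $n,N\ge1$.*

1° *For every centered population with $M_q<\infty$, the samples $(x_m)$ and $(g_m)$ can be coupled so that*

$$
\mathbf E\Delta_N^2\le C_q\,M_q^{2/q}\,nN\min\Big\{1,\Big(\frac n{N\lambda}\Big)^{1-2/q}\Big\}.
$$

2° *There is a centered population with $M_q\le1$ such that, for every coupling,*

$$
\mathbf E|S_N-T_N|^2\ge c_q\,nN\min\Big\{1,\Big(\frac n{N\lambda}\Big)^{1-2/q}\Big\}.
$$

For $q=4$, in the notation $M=M_4$ and $y=n/N$ of [1], we obtain

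$$
W_2^2\big(\bar x,\mathbf N(0,\Sigma/N)\big)\le C_4\sqrt M\,y^{3/2}\big/\sqrt{\log en}.\tag{1.1}
$$

For fixed $y$, the logarithmic rate is exact in this class.

The same construction gives the exact dimension factor in Sakhanenko's inequality for identically distributed summands.

**Theorem 1.2.** *Let $q>2$. For every centered population with $\mathbf E|x|^q<\infty$ and every $N$, there is a coupling with*

$$
\mathbf E\Delta_N^q\le C_q\,n^{q/2-1}N\,\mathbf E|x|^q .
$$

*Whenever $N\ge n$, the factor $n^{q/2-1}$ is best possible up to a constant depending on $q$.*

Several of our tools are borrowed. The transport along a normal flow comes from [12], [13] and [4], and Lemma 2.2 is a conditional variant of the exchangeable pair argument of [4]. Exponential moments of the scalar product of two independent observations were used in [2]. The dyadic scheme is that of [7]. Its combination with Stein's method, conditionally on an unordered sample, is due to Chatterjee [14].

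The logarithm in (0.1) comes from Lemma 2.3. Two independent observations are nearly orthogonal, and this gains a power of $n$ in the error. We spend this power to reduce the variance of the smoothing noise by a factor of order $\log n$.

## 2. Method of smoothing by normal noise

We need two standard facts. The first is the maximal Rosenthal inequality [15]. For independent centered vectors $u_m$ in any dimension and $r\ge2$,

$$
\Big\|\max_k\Big|\sum_{m\le k}u_m\Big|\Big\|_r\le c\Big(\sum_m\mathbf E|u_m|^2\Big)^{1/2}+c\Big(\sum_m\mathbf E|u_m|^r\Big)^{1/r}.\tag{2.1}
$$

The second concerns Hermite polynomials of a standard normal vector $\gamma$ [16]. Let $H_k(t)$ be the element of the $k$th Wiener chaos associated with a tensor $t$ of order $k$. Then $\mathbf EH_k(t)^2\le k!\,|t|^2$, with equality for symmetric $t$, and

$$
\exp(v^T\gamma-|v|^2/2)=\sum_{k\ge0}H_k(v^{\otimes k})/k!.\tag{2.2}
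$$

Every vector-valued element $F$ of the $k$th chaos satisfies the hypercontractive inequality

$$
\|F\|_r\le(r-1)^{k/2}\|F\|_2,\qquad r\ge2.\tag{2.3}
$$

Let $X$ be a bounded random vector in $\mathbb R^d$, and let $C$ be a non-negative definite matrix. For $s\ge0$ put

$$
Q=Q_s=\mathbf I+s(\mathbf I+C),\qquad G=G_s\sim\mathbf N(0,Q),\qquad Y=X+G,
$$

where $G$ is independent of all other variables. Thus $G_0$ is standard normal. Define

$$
L(u)=\exp\big(u^TQ^{-1}G-u^TQ^{-1}u/2\big).
$$

This is the function (2.2) with $v=Q^{-1/2}u$ and $\gamma=Q^{-1/2}G$. For non-random $u$,

$$
\mathbf Ef(G+u)=\mathbf Ef(G)L(u),\qquad \mathbf E\nabla f(G)=\mathbf Ef(G)Q^{-1}G.\tag{2.4}
$$

**Lemma 2.1.** *Suppose that for each $s>0$ a random vector $\Xi_s$ satisfies*

$$
\mathbf E\big[X\varphi(Y)-C\nabla\varphi(Y)\big]=\mathbf E\,\Xi_s\varphi(Y)\tag{2.5}
$$

*for all smooth compactly supported $\varphi$. Then for $r\ge2$*

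$$
W_r\big(X+G_0,\mathbf N(0,\mathbf I+C)\big)\le\frac12\int_0^\infty\frac{\|\Xi_s\|_r}{(1+s)^{3/2}}\,ds .
$$

*Proof.* Put $B=\mathbf I+C$. The density $p_s$ of $Y$ satisfies $\partial_sp_s=\frac12\operatorname{div}(B\nabla p_s)$. Since $X$ is bounded, $\nabla\log p_s$ is globally Lipschitz, locally uniformly in $s$. Hence the solution of

$$
\dot\eta=-\tfrac12B\nabla\log p_s(\eta),\qquad\eta(0)=X+G_0,
$$

has density $p_s$ at time $s$. The derivative of $\eta(s)/\sqrt{1+s}$ equals $-\frac12(1+s)^{-3/2}\rho_s(\eta(s))$, where

$$
\rho_s(z)=z+(1+s)B\nabla\log p_s(z).
$$

Since $(1+s)B=C+Q$, integration by parts shows that $\mathbf E\rho_s(Y)\varphi(Y)$ equals the left-hand side of (2.5). Therefore $\rho_s(Y)=\mathbf E(\Xi_s\mid Y)$, and $\|\rho_s(Y)\|_r\le\|\Xi_s\|_r$. The law of $\eta(s)/\sqrt{1+s}$ tends to $\mathbf N(0,B)$ in $W_r$ as $s\to\infty$. Minkowski's inequality completes the proof. ∎

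**Lemma 2.2.** *Let $q>2$ and $r\ge2$. Let $w_1,\dots,w_b$ be independent copies of a symmetric vector $w\in\mathbb R^n$ with $|w|\le1$ and $b\,\mathbf E|w|^q\le n$. Let $\mathcal F$ be a $\sigma$-field such that changing the sign of any one $w_m$ preserves the conditional law of $(w_1,\dots,w_b)$ given $\mathcal F$. Put $X=\sum_mw_m$ and $C=b\,\mathbf Eww^T$.*

*Then there is a vector $\Gamma\sim\mathbf N(0,C)$, independent of $\mathcal F$, with $\|X-\Gamma\|_r\le c\sqrt n$.*

*Proof.* Changing the sign of $w_m$ and using (2.4), we find that, conditionally on $\mathcal F$,

$$
\mathbf Ew_m\varphi(Y)=-\mathbf Ew_m\varphi(Y-2w_m)=-\mathbf Ew_mL(-2w_m)\varphi(Y).
$$

So (2.5) holds conditionally with

$$
\Xi_s=\sum_m\psi(w_m)-CQ^{-1}G,\qquad\psi(w)=\tfrac12w\big(1-L(-2w)\big).
$$

We estimate the unconditional norm of $\Xi_s$. Put $a=w^TQ^{-1}w$ and $Z=w^TQ^{-1}w'$, where $w'$ is an independent copy of $w$. Since $Q\succeq\mathbf I$ and $Q\succeq sC$,

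$$
a\le1,\qquad|Z|\le1,\qquad b\,\mathbf Ea\le n/s,\qquad\mathbf E(Z^2\mid w)\le a/(sb).
$$

For fixed $w$, formulas (2.2) and (2.3) show that the $L^r$ norm of $\psi(w)$ with respect to $G$ is at most $c\sqrt a$. We apply (2.1) given $G$, and then Minkowski's inequality with respect to $G$. This yields

$$
\|\Xi_s-\mathbf E(\Xi_s\mid G)\|_r\le c(n/s)^{1/2}+c(n/s)^{1/r}.\tag{2.6}
$$

Next we expand $\mathbf E(\Xi_s\mid G)$ by (2.2). The terms of degrees 0 and 1 vanish. The term of degree $k\ge2$ has second moment $4^{k-1}b^2\,\mathbf E(w^Tw')Z^k/k!$. By (2.3),

$$
\|\mathbf E(\Xi_s\mid G)\|_r^2\le cb^2\,\mathbf E|w^Tw'|Z^2 .
$$

Using $2|w^Tw'|\le|w|^2+|w'|^2$, Hölder's inequality and $a\le1$, we obtain

$$
b^2\mathbf E|w^Tw'|Z^2\le\frac bs\,\mathbf E|w|^2a\le\frac1s\big(b\mathbf E|w|^q\big)^{2/q}(b\mathbf Ea)^{1-2/q}\le ns^{-2+2/q}.\tag{2.7}
$$

By (2.6) and (2.7), $\int_0^\infty\|\Xi_s\|_r(1+s)^{-3/2}ds\le c\sqrt n$.

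Now apply Lemma 2.1 to the conditional law of $X$. Removing the standard normal summand from both sides costs at most $2\|G_0\|_r\le c\sqrt n$. By Minkowski's inequality, the conditional $W_r$ distance from $X$ to $\mathbf N(0,C)$ has $L^r$ norm at most $c\sqrt n$. Choose the conditional optimal couplings measurably. The resulting $\Gamma$ has a non-random conditional law, so it is independent of $\mathcal F$. ∎

In the next lemma the summands may be long compared with the standard deviation of the noise.

**Lemma 2.3.** *Let $\xi_1,\dots,\xi_N$ be independent centered vectors in $\mathbb R^d$ with $|\xi_m|^2\le A$, where $A\ge1$. Let $C$ be the covariance matrix of $X=\sum_m\xi_m$. With $\xi'_m$ an independent copy of $\xi_m$, put*

$$
Z_m=\xi_m^TQ_s^{-1}\xi_m',\qquad\Psi_m(s)=\mathbf E\big[\,|\xi_m^T\xi_m'|\,(Z_m^2+\mathbf EZ_m^2)\big].
$$

*Then, with an absolute constant $c$,*

$$
W_2\big(X+G_0,\mathbf N(0,\mathbf I+C)\big)\le ce^{4A}\sum_{m=1}^N\int_0^\infty\frac{\Psi_m(s)^{1/2}}{(1+s)^{3/2}}\,ds .
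$$

*Proof.* Fix $m$, omit this subscript, and put $V=\mathbf E\xi\xi^T$. The vector $X-\xi$ is independent of $\xi$. By (2.4),

$$
\mathbf E[\xi\varphi(Y)-V\nabla\varphi(Y)]=\mathbf E\,\varphi(X-\xi+G)F(G),\tag{2.8}
$$

where

$$
F(G)=\mathbf E_\xi\big[\big(\xi-VQ^{-1}(G-\xi)\big)L(\xi)\big].
$$

Put $v=Q^{-1/2}\xi$ and $v'=Q^{-1/2}\xi'$. Formula (2.2) and its derivative in the direction $v'$ give

$$
F=\sum_{k\ge0}\frac1{k!}\Big(\mathbf E_\xi\,\xi H_k(v^{\otimes k})-\mathbf E_{\xi,\xi'}\,\xi'H_{k+1}(v'\otimes v^{\otimes k})\Big).
$$

The terms with $k=0$ and $k=1$ add up to zero: two of them vanish because $\mathbf E\xi=0$, and the other two cancel. For $k\ge2$, the second moments of the two expressions in parentheses are at most

$$
k!\,\mathbf E(\xi^T\xi')Z^k\qquad\text{and}\qquad(k+1)!\,\mathbf E[(\xi^T\xi')Z]\;\mathbf EZ^k .
$$

Since $|Z|\le A$, both are at most $(k+1)!\,A^k\Psi$. By (2.3) and the Schwarz inequality,

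$$
\|F\|_4\le c\sqrt\Psi\sum_k(3A)^{k/2}\sqrt{(k+1)/k!}\le ce^{3A}\sqrt\Psi .
$$

We now restore the excluded summand. By (2.4), the right-hand side of (2.8) equals $\mathbf E\,\varphi(Y)\Xi^{(m)}$, where $\Xi^{(m)}=F(G+\xi)L(-\xi)$. Put $a=\xi^TQ^{-1}\xi\le A$. Then $L(-\xi)^2=e^aL(-2\xi)$. For fixed $\xi$, two more applications of (2.4) give

$$
\mathbf E_G|\Xi^{(m)}|^2=e^a\,\mathbf E_G|F(G)|^2L(-\xi)\le e^{3a/2}\|F\|_4^2 .
$$

Hence $\|\Xi^{(m)}\|_2\le ce^{4A}\Psi_m^{1/2}$. It remains to apply Lemma 2.1 with $\Xi_s=\sum_m\Xi^{(m)}$. ∎

## 3. Approximation of all partial sums

We prove the upper estimates of Theorems 1.1 and 1.2 together. At the cost of a constant factor, we may assume $N=2^K$ with $K\ge1$. We exclude the trivial case $x=0$ and choose two parameters as follows.

- For Theorem 1.1, scale so that $M_q=1$, and put $\mu=n^{q/2}$, $h=n/\lambda$.
- For Theorem 1.2, put $\mu=\mathbf E|x|^q$, $h=n$.

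In both cases $\mathbf E|x|^q\le\mu$ and $1\le h\le n$. Define

$$
R=(N\mu/h)^{1/q},\qquad R_j=2^{-j/q}R,\qquad D=\sqrt h\,R,\qquad r=2q .
$$

We must show that $\|\Delta_N\|_2\le cD$ in the first case and $\|\Delta_N\|_q\le cD$ in the second. The remaining estimate $\mathbf E\Delta_N^2\le cnN$ in Theorem 1.1 holds for any coupling by Doob's inequality.

**Dyadic expansion and truncation.** Divide $\{1,\dots,N\}$ into $2^j$ intervals of equal length; these are the intervals of level $j$. For an interval $I$ of level $j<K$, let $\chi_I$ equal 1 on its left half, $-1$ on its right half, and 0 elsewhere. We add one more index $I=*$ of level 0, with $\chi_*\equiv1$ and $|{*}|=N$. These $N$ functions form the Haar basis, so

$$
S_k=\sum_It_I(k)\sum_m\chi_I(m)x_m,\qquad t_I(k)=|I|^{-1}\sum_{m\le k}\chi_I(m)\in[0,1].
$$

For each $k$, at most two of the $t_I(k)$ of any given level are nonzero.

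Let $x^{(j)}$ be the vector $x\operatorname{ind}(|x|\le R_j)$ minus its expectation. Then

$$
2^{-j}N\,\mathbf E|x-x^{(j)}|^2\le2^{-j}N\,\mathbf E|x|^2\operatorname{ind}(|x|>R_j)\le hR_j^2.\tag{3.1}
$$

For $I$ of level $j$ put $X_I=\sum_m\chi_I(m)x_m^{(j)}$. Let $\widetilde S_k=\sum_It_I(k)X_I$.

**Lemma 3.1.** $\big\|\max_k|S_k-\widetilde S_k|\big\|_q\le cD$.

*Proof.* Put $z^{(0)}=x-x^{(0)}$ and $z^{(i)}=x^{(i-1)}-x^{(i)}$ for $i\ge1$. Then $S_k-\widetilde S_k=\sum_{i<K}E_i(k)$, where $E_i$ is the part of levels $\ge i$ in the Haar expansion of the partial sums of the $z_m^{(i)}$.

The term $E_0(k)$ is the whole partial sum. By (2.1) and (3.1), its maximum has $L^q$ norm at most $c(h^{1/2}+h^{1/q})R\le cD$.

For $i\ge1$, the term $E_i$ is the partial sum minus its linear interpolation between the ends of the intervals of level $i$. On each such interval it is at most twice the largest partial sum started at the left end. Since $|z^{(i)}|\le4R_i$, inequalities (2.1) and (3.1) bound the $L^r$ norm of this quantity by $c\sqrt h\,R_i$. There are $2^i$ intervals, so

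$$
\big\|\max_k|E_i(k)|\big\|_r\le c\,2^{i/r}\sqrt h\,R_i=cD\,2^{-i/(2q)}.
$$

Summing over $i$ proves the lemma. ∎

We shall construct independent vectors $\Gamma_I\sim\mathbf N(0,|I|\Sigma)$. Then the vectors $g_m=\sum_I\chi_I(m)\Gamma_I/|I|$ are independent with law $\mathbf N(0,\Sigma)$, and

$$
\max_k|\widetilde S_k-T_k|\le2\sum_{j<K}\varepsilon_j,\qquad\varepsilon_j=\max_{I\text{ of level }j}|X_I-\Gamma_I|.\tag{3.2}
$$

**Coupling on one interval.** Let $I\ne*$ be of level $j$, with halves $I'$ and $I''$. Denote by $\mathfrak X_I$ the unordered sample $\{x_m:m\in I\}$, counted with multiplicities. We apply Lemma 2.2 to

$$
w_m=\big(x_m^{(j)}-x_{m+|I|/2}^{(j)}\big)/(2R_j),\qquad m\in I',
$$

with $\mathcal F$ generated by the unordered pairs $\{x_m,x_{m+|I|/2}\}$. The centering constants cancel, so $|w_m|\le1$. Also $|I'|\,\mathbf E|w_m|^q\le|I|\mu R_j^{-q}=h\le n$. We obtain a normal vector with the covariance matrix of $X_I$. It is independent of $\mathfrak X_I$ and lies within $c\sqrt n\,R_j$ of $X_I$ in $L^r$.

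To correct its covariance matrix, use a jointly normal pair whose covariance matrix is $|I|$ times that of $(x^{(j)},x)$. By (3.1) and (2.3), this costs at most $c\sqrt h\,R_j$. We have thus obtained $\Gamma_I\sim\mathbf N(0,|I|\Sigma)$, independent of $\mathfrak X_I$, with

$$
\|X_I-\Gamma_I\|_r\le c\sqrt n\,R_j.\tag{3.3}
$$

Both $X_I$ and $\mathfrak X_I$ are functions of $(\mathfrak X_{I'},\mathfrak X_{I''})$. We retain only the joint law of $(\mathfrak X_{I'},\mathfrak X_{I''},\Gamma_I)$, and generate $\Gamma_I$ from $(\mathfrak X_{I'},\mathfrak X_{I''})$ by an independent randomization.

Suppose this is done for $I$ and all its dyadic subintervals. Then *the resulting normal vectors and $\mathfrak X_I$ are mutually independent*. Indeed, by induction, the normal vectors inside $I'$, those inside $I''$, and the samples $\mathfrak X_{I'}$, $\mathfrak X_{I''}$ are mutually independent. The pair $(\Gamma_I,\mathfrak X_I)$ is generated from the last two, and its members are independent.

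**The upper estimate in Theorem 1.2.** We use the preceding construction for every $I\ne*$. To treat the index $*$, extend the sample to an infinite sequence. For $i\ge1$ put $I_i=\{1,\dots,2^iN\}$ and $X_{I_i}=\sum_m\chi_{I_i}(m)x_m^{(0)}$. The sum over the left half of an interval is the average of the total sum and the Haar coefficient. Iterating this identity gives

$$
X_*=\sum_{i\ge1}2^{-i}X_{I_i}\quad\text{in }L^2 .
$$

We continue the construction along $I_1,I_2,\dots$, dividing the differences by $2^{1+i/q}R$. By (3.1) with $j=0$, the covariance correction costs at most $c\,2^{i/2}\sqrt h\,R$. Hence $\|X_{I_i}-\Gamma_{I_i}\|_r\le c\,2^{i/2}D$. The independence argument is unchanged.

The vector $\Gamma_*=\sum_i2^{-i}\Gamma_{I_i}$ has law $\mathbf N(0,N\Sigma)$, and $\|X_*-\Gamma_*\|_r\le cD$. Together with (3.3) this gives $\|\varepsilon_j\|_r\le cD\,2^{-j/(2q)}$ for all $j$. Now (3.2) and Lemma 3.1 prove the estimate. ∎

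**The upper estimate in Theorem 1.1.** Let $J$ be the least positive integer with $2^{J/q}\ge\lambda$. If this integer exceeds $K$, put $J=K$. In either case $2^J\le2\lambda^q$. For the levels $j\ge J$ we use (3.3), which gives

$$
\sum_{J\le j<K}\|\varepsilon_j\|_r\le c\sqrt n\,R\sum_{J\le j<K}2^{-j/(2q)}\le cR\sqrt{n/\lambda}=cD.\tag{3.4}
$$

The $2^J$ coefficients of the levels $j<J$, including $X_*$, will be approximated jointly. Put

$$
\alpha=\frac14-\frac1{2q}>0,\qquad\sigma_j^2=\frac{2^{-j/q}R^2}{\delta\lambda},
$$

where $\delta>0$ will depend only on $q$. In dimension $d=2^Jn$ consider the independent vectors

$$
\xi_m=\big(\chi_I(m)\,x_m^{(j)}/\sigma_j\big)_{I\text{ of level }j<J}.
$$

Their sum has the blocks $X_I/\sigma_j$. Since $|x^{(j)}|\le2R_j$,

$$
|\xi_m|^2\le A:=1+8\delta\lambda\sum_{j\ge0}2^{-j/q}.
$$

We choose $\delta$ so small that $\sqrt A\,e^{4A}\le cn^{\alpha/2}$.

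Next we estimate $\Psi_m$. Conditioning on one factor and using $M_q=1$, we get $\|x^{(j)T}x'^{(j)}\|_q\le4\sqrt n$. Since $R^2\ge n^{1-2/q}N^{2/q}$,

$$
\kappa:=\max_m\|\xi_m^T\xi_m'\|_q\le c\sqrt n\,\lambda^2R^{-2}\le c\lambda^2n^{-1/2+2/q}N^{-2/q}.
$$

The law of $\xi_m$ is the same for all $b=2^{-J}N$ indices in an interval of level $J$. Hence $Q_s\succeq sb\,V_m$, where $V_m=\mathbf E\xi_m\xi_m^T$, and

$$
\mathbf EZ_m^2=\operatorname{tr}\big[(Q_s^{-1}V_m)^2\big]\le d/(sb)^2 .
$$

Hölder's inequality and $|Z_m|\le A$ now give

$$
\Psi_m(s)\le2\kappa A\big(\sqrt d/(sb)\big)^{2-2/q}.
$$

The function $s^{-1+1/q}(1+s)^{-3/2}$ is integrable on $(0,\infty)$. By Lemma 2.3,

$$
\begin{aligned}
W_2\Big(\sum_m\xi_m+G_0,\mathbf N(0,\mathbf I+C)\Big)&\le c\sqrt A\,e^{4A}N\sqrt\kappa\,(\sqrt d/b)^{1-1/q}\\
&\le c\,n^{\alpha/2}\lambda^{1+3q/2}\,n^{1/2-\alpha}\le c\sqrt n .
\end{aligned}\tag{3.5}
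$$

Let $(u_m,u_m^{(0)},\dots,u_m^{(J-1)})$, $m\le N$, be independent centered normal families, each with the covariance matrix of $(x,x^{(0)},\dots,x^{(J-1)})$. For $I$ of level $j<J$ put

$$
\Gamma_I=\sum_m\chi_I(m)u_m,\qquad\widetilde\Gamma_I=\sum_m\chi_I(m)u_m^{(j)}.
$$

The $\Gamma_I$ are independent and have the required laws. By (3.1), $\|\Gamma_I-\widetilde\Gamma_I\|_r\le c\sqrt h\,R_j$. The vector with blocks $\widetilde\Gamma_I/\sigma_j$ has law $\mathbf N(0,C)$. So (3.5) provides a coupling in which

$$
|X_I-\widetilde\Gamma_I|\le\sigma_j\big(|G_I|+|G_I'|+\zeta\big),\qquad\|\zeta\|_2\le c\sqrt n,
$$

where $G_I$ and $G'_I$ are standard normal vectors in $\mathbb R^n$. We estimate their maxima over a level by moments of order $4q$ and obtain

$$
\sum_{j<J}\|\varepsilon_j\|_2\le c\sum_{j\ge0}\Big(2^{j/(4q)}\sqrt n\,\sigma_j+2^{j/r}\sqrt h\,R_j\Big)\le cD.\tag{3.6}
$$

Finally, we generate these $\Gamma_I$ from the coefficients $X_I$ of levels $j<J$ by an independent randomization. Those coefficients are functions of the unordered samples of level $J$. They are therefore independent of the normal vectors used in (3.4). Thus all the $\Gamma_I$ are independent. Lemma 3.1, (3.2), (3.4) and (3.6) give $\|\Delta_N\|_2\le cD$. ∎

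## 4. Unimprovability of the rates

*Proof of statement 2° of Theorem 1.1.* Let $k$ be the least even integer with $k\ge q$. We use the standard construction of $k$-wise independent signs. Take a field of characteristic 2 whose size lies between $n$ and $2n$. Evaluate a uniformly random polynomial of degree less than $k$ at $n$ distinct points, and apply a nontrivial additive character.

The resulting vector $\zeta\in\{-1,1\}^n$ is centered, has covariance matrix $\mathbf I$, and takes at most $(2n)^k$ values. Its projections have the same $k$th moments as for independent signs. Hence $M_q(\zeta)\le c$ by Khinchin's inequality.

Put $p=\min\{1,n/(N\lambda)\}$. Let $x=p^{-1/q}\zeta$ with probability $p$, and let $x=0$ otherwise. Then $M_q\le c$, and $T_N\sim\mathbf N(0,\sigma^2\mathbf I)$ with $\sigma^2=Np^{1-2/q}$. The number of nonzero summands has mean $Np$, so its entropy is at most $1+Np$. Therefore

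$$
H(S_N)\le1+Np+Np\,k\log2n\le(k+2)n .
$$

We apply Shannon's rate-distortion inequality for a normal vector [17]. For every coupling,

$$
H(S_N)\ge I(S_N;T_N)\ge\frac n2\log\frac{n\sigma^2}{\mathbf E|S_N-T_N|^2},
$$

where $I(\cdot\,;\cdot)$ is the mutual information. Thus $\mathbf E|S_N-T_N|^2\ge e^{-2k-4}nNp^{1-2/q}$. Multiplying $x$ by a constant depending on $q$ makes $M_q\le1$. ∎

**Remark.** For $x=\zeta$ the same argument gives $W_2^2(S_N,T_N)\ge nN\exp(-2kN\lambda/n)$. So the condition $N\lambda/n\to\infty$ remains necessary for vectors of signs with $\Sigma=\mathbf I$ and bounded $M_q$.

*Proof of the last statement of Theorem 1.2.* Let $N\ge n$. Let $x$ take each of the values $\pm e_i$ with probability $1/(2N)$, and the value 0 otherwise. Then $S_N\in\mathbb Z^n$, the vector $T_N$ is standard normal, and $N\mathbf E|x|^q=n$. For every coupling,

$$
\mathbf E\Delta_N^q\ge\big(\mathbf E\operatorname{dist}^2(T_N,\mathbb Z^n)\big)^{q/2}=c\,n^{q/2-1}N\mathbf E|x|^q.\qquad∎
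$$

## 5. A Lindeberg–Feller criterion in increasing dimension

Kolmogorov's discriminant function [1, Section 1] is built from scalar products of sample means with a new observation. We show that the normality of this one scalar decides the normality of the whole mean vector.

**Theorem 5.1.** *Consider a sequence of centered populations of dimension $n\to\infty$ such that*

(A) $\|\Sigma\|\le1$;

(B) *the variables $|x|^2/n$ are uniformly integrable;*

(C) $n/N\to y\in(0,\infty)$.

*Then the following statements are equivalent:*

1° $W_2\big(\bar x,\mathbf N(0,\Sigma/N)\big)\to0$;

2° *the $W_2$ distance between the conditional law of $\bar x^Tx'$ given $x'$ and $\mathbf N(0,x'^T\Sigma x'/N)$ tends to zero in probability;*

3° *for every $\tau>0$, we have $n^{-1}\mathbf E(x^Tx')^2\operatorname{ind}(|x^Tx'|>\tau n)\to0$.*

*Proof.* 1°⇒2°. Couple $\bar x$ optimally with $\bar g\sim\mathbf N(0,\Sigma/N)$, independently of $x'$. By (A), $\mathbf E\big((\bar x-\bar g)^Tx'\big)^2\le\mathbf E|\bar x-\bar g|^2\to0$.

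2°⇒3°. Given $x'$, the variable $\bar x^Tx'$ is a sum of $N$ independent identically distributed centered terms. Its variance is $v=x'^T\Sigma x'/N$. Its Lindeberg sum is

$$
\ell=N^{-1}\mathbf E\big[(x^Tx')^2\operatorname{ind}(|x^Tx'|>\tau N)\mid x'\big]\le v .
$$

The variables $v$ are uniformly integrable by (A)–(C). Suppose $\ell$ does not tend to zero in probability. Then, along a subsequence, we can choose values of $x'$ for which $v$ is bounded, $\ell$ is bounded away from zero, and the distance in 2° tends to zero. This contradicts Feller's converse to the Lindeberg theorem. Hence $\ell\to0$ in probability, and so in mean. This is 3°.

3°⇒1°. Fix $\Lambda,t>0$. Let $\tilde x$ be the vector $x\operatorname{ind}(|x|^2\le\Lambda n)$ minus its expectation. This expectation has length at most 1, so

$$
|\tilde x^T\tilde x'|\le|x^Tx'|+2\sqrt{\Lambda n}+1 .
$$

Hence $\tilde x$ satisfies 3°, as well as (A). We apply Lemma 2.3 to $\xi_m=\tilde x_m/\sqrt{tN}$. Here $A$ is bounded. Both $\mathbf EZ^2$ and $\mathbf E(\xi^T\xi')^2$ are at most $n/(tN)^2=O(1/n)$. For every $\tau>0$,

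$$
\mathbf E|\xi^T\xi'|Z^2\le\tau\mathbf EZ^2+A(\mathbf EZ^2)^{1/2}\big[\mathbf E(\xi^T\xi')^2\operatorname{ind}(|\xi^T\xi'|>\tau)\big]^{1/2}\le\tau\,O(1/n)+o(1/n).
$$

Thus $\Psi_m(s)=o(1/n)$ uniformly in $s$, and the distance in Lemma 2.3 is $o(\sqrt n)$. We multiply by $\sqrt{t/N}$ and remove the noise and the truncation on both sides. This gives

$$
W_2\big(\bar x,\mathbf N(0,\Sigma/N)\big)\le2\sqrt{ty}+2\big[N^{-1}\mathbf E|x|^2\operatorname{ind}(|x|^2>\Lambda n)\big]^{1/2}+o(1).
$$

Let $n\to\infty$, and then $t\to0$ and $\Lambda\to\infty$. ∎

The second parameter of [1] is $\nu=\sup\operatorname{var}(x^T\Omega x/n)$, where the supremum is over non-negative definite $\Omega$ with $\|\Omega\|=1$.

**Theorem 5.2.** *If a sequence of centered populations satisfies* (A) *and* (C), *and $\nu\to0$, then $W_2\big(\bar x,\mathbf N(0,\Sigma/N)\big)\to0$.*

*Proof.* Taking $\Omega=\mathbf I$ gives (B). We verify 3°. Put $\hat x=x\operatorname{ind}(|x|^2\le\Lambda n)$ and $\Omega=n^{-1}\sum_{m\le n}\epsilon_m\hat x_m\hat x_m^T$, where the $\epsilon_m$ are independent random signs. Both $\mathbf E\operatorname{tr}\Omega^2$ and $\mathbf E(\operatorname{tr}\Sigma\Omega)^2$ are at most $\Lambda^2n$.

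Split $\Omega$ according to whether its eigenvalues exceed $u$ in absolute value. The part with large eigenvalues has trace norm at most $\operatorname{tr}\Omega^2/u$. The other part is a difference of two non-negative definite matrices of norm at most $u$. For $x$ independent of $\Omega$, therefore,

$$
n^{-1}\mathbf E|x^T\Omega x|\le2u\sqrt\nu+2\Lambda^2/u+\Lambda/\sqrt n .
$$

Since $u$ is arbitrary, the left-hand side tends to zero. Averaging over the signs shows that it is at least $\mathbf E\max_{m\le n}(x^T\hat x_m/n)^2$. It follows that

$$
\pi(x):=n\,\mathbf P(|x^T\hat x'|>\tau n\mid x)\to0\quad\text{in probability}.
$$

The expression in 3° is at most

$$
\mathbf E\min\{\Lambda^2\pi(x),\Lambda\}+2n^{-1}\mathbf E|x|^2\operatorname{ind}(|x|^2>\Lambda n).
$$

Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

So for bounded $\|\Sigma\|$, either of the two conditions of [1] alone makes the mean vector normalizable.

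## 6. Normalization in estimating the expectation vector

Now let the observations be $\theta+x_m$, with $\theta\in\mathbb R^n$ unknown, and let $n/N\to y\in(0,\infty)$. Fix $q>2$ and $a\ge1$. Let $\mathfrak K_n$ be the class of centered populations with $M_q\le a$ and $\Sigma\succeq a^{-1}\mathbf I$. In this section constants may depend on $q$, $a$ and $y$. For a measurable $f:\mathbb R^n\to\mathbb R^n$, denote its risk in the normal model by

$$
R_f(\theta,\Sigma)=\mathbf E|f(\Gamma)-\theta|^2,\qquad\Gamma\sim\mathbf N(\theta,\Sigma/N).
$$

**Example 2.** Let $f$ be 1-Lipschitz, for instance a projection onto a closed convex set or a least squares estimator with a convex penalty. By Theorem 1.1, the root mean square error of $f(\theta+\bar x)$ differs from $R_f^{1/2}$ by at most $c\lambda^{-1/2+1/q}$.

For general $f$, the normal risk is attained after a modification of the estimator.

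**Theorem 6.1.** *There are sample sizes $N'=N+o(N)$ and numbers $\omega_n\to0$ with the following property. For every measurable $f$ there is a randomized estimator $\hat\theta$, based on $N'$ observations, such that*

$$
\mathbf E|\hat\theta-\theta|^2\le(1+\omega_n)R_f(\theta,\Sigma)+\omega_n
$$

*for all $\theta\in\mathbb R^n$ and all populations in $\mathfrak K_n$. The estimator does not require knowledge of $\Sigma$.*

*Proof.* We may assume that $n$ is large and $R_f<\infty$. Put $\beta=1/\log\lambda$, and let $\bar z=\theta+\bar x$ be the mean of the first $N$ observations. Draw $l=\lceil\exp(N\beta^{1/3})\rceil$ independent points $z_i$ from $\mathbf N(\bar z,\beta\mathbf I/N)$, and put $\theta_i=f(z_i)$. All limits below are uniform in $f$, $\theta$ and the population.

We first show that one of these candidates is good. By Markov's inequality, the set

$$
U=\{z:|f(z)-\theta|^2\le(1+1/N)R_f\}
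$$

satisfies $\mathbf P(\Gamma\in U)\ge2\pi_0$, where $\pi_0=1/(2N+2)$. The Markov kernel

$$
P_z=\mathbf N\big(\theta+(\mathbf I-\beta\Sigma^{-1})^{1/2}(z-\theta),\ \beta\mathbf I/N\big)
$$

preserves the law of $\Gamma$. Hence the set $U'=\{z:P_z(U)\ge\pi_0\}$ satisfies $\mathbf P(\Gamma\in U')\ge\pi_0$.

By Gaussian concentration, $\operatorname{dist}(\Gamma,U')=O(\sqrt{\log N/N})$ in probability. By Theorem 1.1, $W_2(\bar z,\Gamma)=o(\beta)$. So, with probability tending to 1, there is $z\in U'$ with $|z-\bar z|\le\beta$ and $|z-\theta|\le\beta^{-1/4}$. The center of $P_z$ then lies within $c\beta^{3/4}$ of $\bar z$. The Schwarz inequality for the likelihood ratio of the two normal laws gives

$$
\mathbf P(z_i\in U\mid\bar z)\ge\pi_0^2\exp(-cN\sqrt\beta).
$$

Hence some $z_i$ belongs to $U$ with probability tending to 1.

We select a candidate by a median-of-means comparison [18], using $N_0=\lceil N\beta^{1/4}\rceil$ further observations. Divide them into $\lceil24\log l\rceil$ equal groups, discarding a remainder. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-1/l$, the medians of the group means estimate the projections of $\theta$ on all the directions $\theta_i-\theta_j$ within

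$$
\eta=c\sqrt{\log l/N_0}\to0 .
$$

Put $d_i=|\theta_i-\theta|$. We then have estimates of all $d_i^2-d_j^2$ with errors at most $2\eta|\theta_i-\theta_j|$. Choose an index $i$ whose estimates do not exceed $2\eta|\theta_i-\theta_j|$ for any $j$; if there is none, take $i=1$. On the event just described, the nearest candidate qualifies. Any qualifying $i$ satisfies $d_i^2-d_j^2\le4\eta(d_i+d_j)$ for all $j$, so $d_i\le\min_jd_j+4\eta$.

Let $p_n\to0$ be a positive uniform bound on the probability that one of these steps fails. Let $\hat\theta$ be the projection of the chosen candidate onto the ball with center $\bar z$ and radius $\rho=p_n^{-1/4}$. If the ball contains $\theta$, the projection does not increase the error. Therefore

$$
\mathbf E|\hat\theta-\theta|^2\le\big(\sqrt{(1+1/N)R_f}+4\eta\big)^2+4\rho^2p_n+4\,\mathbf E|\bar x|^2\operatorname{ind}(|\bar x|>\rho).
$$

By (2.1), $\mathbf E|\bar x|^q\le c$, so the last term tends to zero. The theorem follows with $N'=N+N_0$. ∎

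For known $\Sigma$, the sample mean is sufficient in the normal model. Take any parameter sets $\Theta_n\subset\mathbb R^n$ and apply the theorem to a nearly minimax $f$. The minimax risk over $\Theta_n$ and over all populations of $\mathfrak K_n$ with this $\Sigma$, with $N+o(N)$ observations, is then at most the normal minimax risk with $N$ observations plus $o(1)$. In this sense the normal population is asymptotically least favorable for every parameter set.

## Discussion

In [1], normalizability is established for particular classes of functionals by calculating their principal parts. For statistics that depend on the partial sums in a Lipschitz way, Theorem 1.1 replaces these calculations by one coupling. It needs a bounded moment of projections of order above two. It needs neither rotation invariance nor a condition on quadratic forms.

The threshold $n/\log n$ has a simple meaning. An observation with bounded moments of projections may carry an entropy of order only $\log n$. Describing a normal vector with small relative error requires an entropy much larger than $n$. The upper estimate shows that, up to constants, no population of the class needs more observations than this count demands.

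Two questions remain open here. First, when $N$ is much larger than $n/\log n$, our extremal populations have small covariance matrices. In the subclass $\Sigma=\mathbf I$ we have found the exact threshold but not the exact rate. For that subclass, with $q=4$ and $N\gg n\log n$, the estimate of [4] for the single sum $S_N$ is better than (1.1). Second, the estimator of Theorem 6.1 examines $\exp(o(n))$ candidates, and we do not know whether a comparably general reduction is possible in polynomial time.
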